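# The Moreau–Rockafellar Theorem for Partially Convex Set-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ and $Y$ be real topological vector spaces, with $Y$ ordered by a convex cone $C\neq Y$ that has interior points. Lin proved that the weak subdifferential of a sum of two $C$-convex set-valued functions lies in the sum of their weak subdifferentials, provided one function is connected at an interior point of the domain. We prove this inclusion for finitely many functions that are convex only on an affine subspace, of positive dimension and finite codimension $k$, through the given point. The functions must be calm across the subspace and satisfy a scalar qualification on it, and the dimensions of their multiplier cones must satisfy explicit inequalities. For Lipschitz functions on a normed space with prescribed convex values at the point, these inequalities are also necessary for the inclusion to hold throughout the class at a weakly minimal value of the sum. For two single-valued Lipschitz functions from an infinite-dimensional normed space into $\mathbb R^n$, with $C$ closed and pointed, the exact condition is $n\ge 2k+1$. For functions convex on all of $X$, we compute the sum of the weak subdifferentials without any qualification and determine exactly when the inclusion holds.

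## 1. Introduction

Let $X$ and $Y$ be real topological vector spaces and let $C\ne Y$ be a convex cone in $Y$ with nonempty interior. Let $m\ge2$, let $F_1,\dots,F_m:X\to2^Y$, and let $z_i\in F_i(u)$. We study the Moreau–Rockafellar type inclusion for weak subdifferentials,

$$\partial_w(F_1+\dots+F_m)(u;z_1+\dots+z_m)\subseteq\partial_wF_1(u;z_1)+\dots+\partial_wF_m(u;z_m).\tag{1}$$

Lin [6, Theorem 3.1] proved (1) for two $C$-convex functions, one of which is connected at an interior point of their common domain. He also recorded an example of L. S. Yang in which the inclusion is strict.

Later work has refined the convex theory. Taa [9, 10] obtained sum formulas for convex set-valued functions by scalarization. El Maghri and Laghdir [3] obtained exact formulas for convex vector functions, in which one summand satisfies a regularity condition and enters through its strong subdifferential. Chain rules of this kind for proper $\varepsilon$-subdifferentials are given in [4]. The existence of weak subgradients, in the present and related senses, is studied in [5, 7]. Sum rules for nonconvex set-valued functions are known for other subdifferentials, of Fréchet or limiting type [2, 8]. We know of no earlier result that determines how much convexity (1) itself requires.

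In this paper convexity is assumed only on $u+N$, where $N\neq\{0\}$ is a closed subspace of finite codimension $k$. Off this affine subspace we impose only a calmness condition, which every Lipschitz function satisfies. To each $F_i$ we attach a cone $M_i$ of multipliers. For a Lipschitz function, $M_i$ consists of the positive functionals that attain their minimum over $F_i(u)$ at $z_i$. Let $d_i$ be the dimension of the span of $M_i$, and let $d_0$ be the dimension of the intersection of these spans.

Theorem 3.1 proves (1), under a scalar qualification on $u+N$ that is implied by connectedness, whenever

$$d_i\ge k+1\quad(1\le i\le m),\qquad \sum_{i=1}^m(d_i-k-1)\ge\min\{\dim N,\ d_0-1\}.\tag{2}$$

If (2) holds with $d_0$ in place of $d_0-1$, then neither convexity nor the qualification is needed, and the right side of (1) contains every continuous linear operator.

For $k=0$ the first assertion is the familiar scalarized sum rule, and it contains Lin's theorem. For $k\ge1$ it may happen that no nonzero positive scalarization of any $F_i$ has a subgradient at $u$, so the convex argument is unavailable. Instead we use $k+1$ multipliers for each summand, and choose them so that the resulting linear conditions on the operators are compatible.

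For convex functions, Corollary 3.2 gives a necessary and sufficient condition for (1) with no qualification. Corollary 3.3 decides, under the qualification and apart from degenerate cases, when equality holds. In the final section we show that (2) cannot be weakened for the class of Lipschitz functions with prescribed values at $u$. We also treat single-valued Lipschitz functions with no convexity at all.

## 2. Preliminary

Throughout, $X\ne\{0\}$ and $Y$ are real topological vector spaces, $C\neq Y$ is a convex cone in $Y$, and $e\in\operatorname{int}C$ is fixed. We write $B(X,Y)$ for the space of continuous linear operators, and put

$$C^*=\{\eta\in Y^*:\eta(y)\ge0\text{ for all }y\in C\}.$$

A nonzero element of $C^*$ is strictly positive on $\operatorname{int}C$. In particular, $C^*$ contains no line. We use the separation theorem in the following form.

(S) *If a nonempty convex set $A\subseteq Y$ does not meet $-\operatorname{int}C$, then some nonzero $\eta\in C^*$ is nonnegative on $A$.*

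Set-valued functions may take empty values, and a sum of sets is empty if one of its terms is empty. Dimensions take values in $\{0,1,2,\dots,\infty\}$. A point $z$ of $A\subseteq Y$ is *weakly minimal* in $A$ if $A-z$ does not meet $-\operatorname{int}C$.

DEFINITION 1 ([6]; cf. [11]). Let $G:X\to2^Y$ and $z\in G(u)$. The *weak subdifferential* $\partial_wG(u;z)$ is the set of all $T\in B(X,Y)$ such that

$$y-z-T(x-u)\notin-\operatorname{int}C\qquad\text{for all }x\in X,\ y\in G(x).$$

Let $N$ be a closed subspace of $X$ of finite codimension $k\ge0$, and put $\ell=\dim N$. Fix a continuous linear surjection $P:X\to\mathbb R^k$ with kernel $N$, and a linear right inverse $J$ of $P$. Then $\pi=I-JP$ is a continuous projection onto $N$. The Euclidean norm and inner product on $\mathbb R^k$ are written $|w|$ and $v\cdot w$.

DEFINITION 2. $G$ is *$C$-convex on $u+N$* if, for $x,x'\in u+N$ and $0<t<1$,

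$$tG(x)+(1-t)G(x')\subseteq G(tx+(1-t)x')+C.$$

DEFINITION 3. $G$ is *bounded above near $u_0\in u+N$* if there is $b\in Y$ such that $b\in G(x)+C$ for all $x$ in a neighborhood of $u_0$ relative to $u+N$.

A function is *connected* at an interior point $u_0$ of its domain, in the sense used in [6], when it has a continuous selection $h$ near $u_0$. It is then bounded above near $u_0$, with $b=h(u_0)+e$.

DEFINITION 4. $G$ is *calm across $u+N$* if there is a bounded set $K\subseteq X\times Y$ with the following property. For every $x\in X$ and $y\in G(x)$, there are $x'\in u+N$ and $y'\in G(x')+C$ such that

$$(x-x',\,y-y')\in|P(x-u)|\,K.$$

When $k=0$, every function has this property.

DEFINITION 5. Let $X$ be normed. $G$ is *$C$-Lipschitz* if its values are nonempty and there is $L\ge0$ such that

$$G(x)\subseteq G(x')-L\|x-x'\|e+C\qquad\text{for all }x,x'\in X.$$

A $C$-Lipschitz function is calm across $u+N$: take $x'=u+\pi(x-u)$ and $y'=y+L\|x-x'\|e$. It is also bounded above near $u$, with $b=z+Le$ for any $z\in G(u)$. If $Y$ is normed, every function with nonempty values that is Lipschitz for the Hausdorff distance is $C$-Lipschitz.

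From now on $m\ge2$, $F_i:X\to2^Y$ and $z_i\in F_i(u)$. We write

$$F=\sum_{i=1}^mF_i,\qquad z=\sum_{i=1}^mz_i,\qquad \Sigma=\sum_{i=1}^m\partial_wF_i(u;z_i).$$

DEFINITION 6. For $\eta\in C^*$ put

$$D_i(\eta)=\{\xi\in N^*:\ \eta(y-z_i)\ge\xi(x-u)\text{ for all }x\in u+N,\ y\in F_i(x)\}.$$

The *multiplier cone* of $F_i$ is $M_i=\{\eta\in C^*:D_i(\eta)\ne\emptyset\}$. We define $D(\eta)$ and $M$ in the same way from $F$ and $z$. We also put

$$S_i=\operatorname{span}M_i,\qquad S_0=\bigcap_{i=1}^mS_i,\qquad d_i=\dim S_i\quad(0\le i\le m).$$

The pairs $(\eta,\xi)$ with $\xi\in D_i(\eta)$ form a convex cone, so $M_i$ is a convex cone. Our qualification is the scalar sum rule on $u+N$:

$$D(\eta)\subseteq D_1(\eta)+\dots+D_m(\eta)\qquad\text{for all }\eta\in C^*\setminus\{0\}.\tag{Q}$$

It can be verified by applying any of the usual scalar criteria [12, Section 2.8] to the scalarizations. The following one suffices for this paper.

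LEMMA 2.1. *Let $F_1,\dots,F_m$ be $C$-convex on $u+N$.*

(a) *If $F_1,\dots,F_{m-1}$ are bounded above near a point $u_0\in u+N$ with $F_m(u_0)\ne\emptyset$, then* (Q) *holds.*

(b) *If $F_i$ is bounded above near $u$, then*

$$M_i=\{\eta\in C^*:\eta(y-z_i)\ge0\text{ for all }y\in F_i(u)\}.$$

*Proof.* We may suppose that $u=0$ and $z_i=0$. For $\eta\in C^*$, the functions $\varphi_i(x)=\inf\eta(F_i(x))$ are convex from $N$ into $[-\infty,\infty]$. If $\varphi_i(0)=0$, then $D_i(\eta)=\partial\varphi_i(0)$.

We use two classical facts (see [12]).

- A convex function that is finite at a point and bounded above near it is proper, and is continuous and subdifferentiable at that point.
- If all but one of finitely many proper convex functions are finite and continuous at a point of the domain of the remaining one, then the subdifferential of their sum is the sum of their subdifferentials.

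The separation arguments for these facts involve an open convex set, so local convexity is not needed.

(a) Let $\xi\in D(\eta)$. Then $\sum_i\eta(y_i)\ge\xi(x)$ whenever $x\in N$ and $y_i\in F_i(x)$. Hence every $\varphi_i$ is finite on the intersection of the domains, and $\varphi_i(0)=0$. For $i<m$, the first fact shows that $\varphi_i$ is proper and continuous at $u_0$.

If $\varphi_m(x)=-\infty$, then $\varphi_m=-\infty$ on the segment $(u_0,x]$. This is impossible, because the segment meets the intersection of the domains. Thus $\varphi_m$ is proper too. Since $\xi\in\partial(\sum_i\varphi_i)(0)$, the second fact gives (Q).

(b) One inclusion follows by taking $x=0$ in Definition 6. Conversely, if $\eta\ge0$ on $F_i(0)$, then $\varphi_i(0)=0$, and the first fact gives $D_i(\eta)\ne\emptyset$. ∎

The next lemma will be used to choose the multipliers.

LEMMA 2.2. *Let $m\ge2$ and $p\ge1$. Let $V_1,\dots,V_m$ be finite-dimensional subspaces of a real vector space, each of dimension at least $p$, and not all equal to one $p$-dimensional space. Let $O_i$ be a nonempty open subset of $V_i$. Let $H$ be a subspace of $V_0=\bigcap_{i=1}^mV_i$ such that*

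$$q:=\dim(V_0/H)\le\sum_{i=1}^m(\dim V_i-p).\tag{3}$$

*Then there are $p$-dimensional subspaces $L_i\subseteq V_i$, each spanned by elements of $O_i$, whose intersection is contained in $H$ and has dimension less than $p$.*

*Proof.* A nonempty open subset of a finite-dimensional space is not covered by finitely many proper subspaces. In particular, every independent subset of $O_i$ extends within $O_i$ to a basis of $V_i$. We use induction on $q$, numbering the spaces so that $V_1$ has the largest dimension.

Let $q=0$. It is enough to choose the $L_i$ not all equal. If $\dim V_1=p$, take $L_i=V_i$. Otherwise choose $L_2,\dots,L_m$ spanned by any $p$ independent elements of the respective sets $O_i$, and then choose $L_1$ to contain an element of $O_1\setminus L_2$.

Now let $q\ge1$. Then $\dim V_1>p$ by (3).

*Case 1: $q\ge2$ or $V_1\ne V_0$.* Choose $\eta\in O_1$, with $\eta\notin V_0$ if $V_1\ne V_0$. Then $H+\mathbb R\eta$ does not contain $V_0$. Hence there is a hyperplane $V_1'$ of $V_1$ that contains $H+\mathbb R\eta$ but not $V_0$. Replace $V_1$ by $V_1'$ and $O_1$ by the nonempty set $O_1\cap V_1'$. Both sides of (3) decrease by one.

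The new spaces are not all equal to one $p$-dimensional space. If $q\ge2$, this is because the new right side of (3) is positive. If $V_1\ne V_0$, it is because $\eta$ lies in $V_1'$ but not in all the other spaces. The induction hypothesis therefore applies.

*Case 2: $q=1$ and $V_1=V_0$.* All the $V_i$ now equal $V_0$, which has dimension at least two. Write $H=\ker h$ with $h$ a linear functional on $V_0$. Choose linearly independent vectors $\eta_1\in O_1\setminus H$ and $\eta_2\in O_2\setminus H$. Choose a linear functional $h_1$ on $V_0$ with

$$h_1(\eta_1)=0,\qquad h_1(\eta_2)=h(\eta_2),$$

and put $h_2=h-h_1$. For $j=1,2$, the hyperplane $\ker h_j$ contains $\eta_j$. The two hyperplanes are distinct, and their intersection lies in $H$. Replace $V_1,V_2$ by these hyperplanes, $O_1,O_2$ by their traces on them, and $H$ by $\ker h_1\cap\ker h_2$. The case $q=0$ completes the proof. ∎

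LEMMA 2.3. *Let $L_1,\dots,L_m$ be finite-dimensional subspaces of $Y^*$ with intersection $L_0$. Let $b_i:L_i\to X^*$ be linear, and let $T\in B(X,Y)$ satisfy*

$$\sum_{i=1}^mb_i(\eta)=\eta T\qquad(\eta\in L_0).$$

*Then $T=T_1+\dots+T_m$, where $T_i\in B(X,Y)$ and $\eta T_i=b_i(\eta)$ for all $\eta\in L_i$.*

*Proof.* Using vectors of $Y$ biorthogonal to a basis of $L_i$, choose a continuous finite-rank operator $U_i$ with $\eta U_i=b_i(\eta)$ for $\eta\in L_i$. For $0\le i\le m$, let $Z_i\subseteq Y$ be the common kernel of the elements of $L_i$. Then $R=T-\sum_iU_i$ takes its values in $Z_0$.

A linear functional vanishes on $Z_i$ exactly when it belongs to $L_i$. Hence $Z_0=Z_1+\dots+Z_m$. Choose $y_1,\dots,y_t\in Z_2\cup\dots\cup Z_m$ whose classes form a basis of the finite-dimensional space $Z_0/Z_1$. Choose $\zeta_1,\dots,\zeta_t\in L_1$ biorthogonal to them. Then the operator

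$$x\mapsto Rx-\sum_{a=1}^t\zeta_a(Rx)\,y_a$$

takes its values in $Z_1$. Grouping terms, we obtain $R=\sum_iR_i$ with $R_i\in B(X,Y)$ and $R_i(X)\subseteq Z_i$. Put $T_i=U_i+R_i$. ∎

## 3. Main Results

THEOREM 3.1. *Let $N\ne\{0\}$ be a closed subspace of $X$ of dimension $\ell$ and finite codimension $k$. Let $F_1,\dots,F_m$ be calm across $u+N$. Suppose that $d_i\ge k+1$ for $1\le i\le m$, and put*

$$s=\sum_{i=1}^m(d_i-k-1).$$

(a) *If the $F_i$ are $C$-convex on $u+N$, condition* (Q) *holds, and $s\ge\min\{\ell,d_0-1\}$, then*

$$\partial_wF(u;z)\subseteq\partial_wF_1(u;z_1)+\dots+\partial_wF_m(u;z_m).$$

*Moreover, for each $T\in\partial_wF(u;z)$, the summands $T_i\in\partial_wF_i(u;z_i)$ can be chosen so that a single nonzero $\eta_0\in C^*$ satisfies $(\eta_0T_i)|_N\in D_i(\eta_0)$ for all $i$.*

(b) *If $s\ge\min\{\ell,d_0\}$, then, with no assumption of convexity and without* (Q),

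$$\partial_wF_1(u;z_1)+\dots+\partial_wF_m(u;z_m)=B(X,Y).$$

*Proof.* We may suppose that $u=0$ and $z_i=0$. Fix $T\in\partial_wF(0;0)$ in case (a), and any $T\in B(X,Y)$ in case (b).

*Step 1. A common multiplier in case* (a). The set $\bigcup_{x\in N}(F(x)-Tx)+C$ is convex and does not meet $-\operatorname{int}C$. By (S), there is a nonzero $\eta_0\in C^*$ with $(\eta_0T)|_N\in D(\eta_0)$. By (Q),

$$(\eta_0T)|_N=\xi_1+\dots+\xi_m,\qquad\xi_i\in D_i(\eta_0).\tag{4}$$

In particular, $\eta_0$ belongs to every $M_i$.

*Step 2. The choice of $k+1$ multipliers for each summand.* Choose an algebraic basis $\mathcal B_i\subseteq M_i$ of $S_i$, containing $\eta_0$ in case (a).

We may assume that these bases are finite. Indeed, suppose that $d_1=\infty$, say. Keep only $2k+2$ elements of $\mathcal B_1$ and $k+1$ elements of every other basis, retaining $\eta_0$ in case (a). Redefine $S_i$, $S_0$, $d_i$ and $s$ using the spans of the retained elements. Then $s=k+1\ge d_0$, so the numerical hypotheses still hold.

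Define a linear map $a_i:S_i\to N^*$ by choosing $a_i(\eta)\in D_i(\eta)$ for $\eta\in\mathcal B_i$, with $a_i(\eta_0)=\xi_i$ in case (a). Let $O_i$ be the set of combinations of $\mathcal B_i$ with all coefficients strictly positive. Then $O_i$ is open in $S_i$, it lies in $M_i$, and $a_i(\eta)\in D_i(\eta)$ for all $\eta\in O_i$. Let $H$ be the kernel of the linear map

$$S_0\to N^*,\qquad\eta\mapsto(\eta T)|_N-\sum_{i=1}^ma_i(\eta).$$

We claim that for each $i$ there are linearly independent $\eta_{i0},\dots,\eta_{ik}\in M_i\cap S_i$ such that their spans $L_i$ and the intersection $L_0=\bigcap_{i=1}^m L_i$ satisfy

$$a_i(\eta_{ij})\in D_i(\eta_{ij}),\qquad L_0\subseteq H,\qquad\text{and }\dim L_0\le k\text{ if }k\ge1.\tag{5}$$

In case (a) we also require $\eta_{i0}=\eta_0$.

In case (b), we have $\dim(S_0/H)\le\min\{\ell,d_0\}\le s$. The $S_i$ are not all equal to one $(k+1)$-dimensional space, since that would give $s=0<\min\{\ell,d_0\}$. Lemma 2.2 with $p=k+1$ gives (5).

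In case (a), equation (4) gives $\eta_0\in H$. If $k=0$, take $L_i=\mathbb R\eta_0$. Suppose that $k\ge1$. Then

$$\dim(S_0/H)\le\min\{\ell,d_0-1\}\le s.$$

Again the $S_i$ are not all equal to one $(k+1)$-dimensional space, since that would give $s=0<\min\{\ell,d_0-1\}$. Apply Lemma 2.2 with $p=k$ to the images of $S_i$, $O_i$ and $H$ in $Y^*/\mathbb R\eta_0$. Lift the resulting bases to vectors $\eta_{i1},\dots,\eta_{ik}\in O_i$, and put $\eta_{i0}=\eta_0$. Then $L_0/\mathbb R\eta_0$ lies in $H/\mathbb R\eta_0$ and has dimension less than $k$. This proves the claim.

*Step 3. Correcting terms.* We construct linear maps $v_i:L_i\to\mathbb R^k$ and a number $\delta>0$ such that

$$\sum_{i=1}^mv_i=0\ \text{ on }L_0,\qquad\min_{0\le j\le k}v_i(\eta_{ij})\cdot w\le-\delta|w|\quad(w\in\mathbb R^k,\ 1\le i\le m).\tag{6}$$

If $k=0$, take $v_i=0$ and $\delta=1$.

Let $k\ge1$. By (5), there is an injective linear map $\iota:L_0\to\mathbb R^k$. Choose nonzero numbers $c_1,\dots,c_m$ with sum zero. Since $L_0\ne L_i$, there is a vector

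$$\kappa_i=\sum_{j=0}^kt_{ij}\eta_{ij}\notin L_0\qquad\text{with all }t_{ij}>0.$$

Choose a complement of $\mathbb R\kappa_i$ in $L_i$ that contains $L_0$. Extend $c_i\iota$ to an isomorphism $v_i$ of this complement onto $\mathbb R^k$, and put $v_i(\kappa_i)=0$. The first part of (6) then holds.

For $w\ne0$, the numbers $v_i(\eta_{ij})\cdot w$, $0\le j\le k$, are not all zero, because $v_i$ is onto. Their combination with the positive coefficients $t_{ij}$ is zero. Hence one of them is negative. Compactness of the unit sphere gives the second part of (6).

*Step 4. The operators.* Consider the continuous linear functionals on $X\times Y$ given by

$$g_{ij}(x,y)=\eta_{ij}(y)-a_i(\eta_{ij})(\pi x)-\tfrac1m\,\eta_{ij}(TJPx).$$

By (5), $g_{ij}(x',y')\ge0$ whenever $x'\in N$ and $y'\in F_i(x')+C$. These finitely many functionals are bounded on the bounded sets of Definition 4. Hence there is $\rho\ge0$ such that

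$$g_{ij}(x,y)\ge-\rho|Px|\qquad\text{for all }i,j,\ x\in X,\ y\in F_i(x).\tag{7}$$

Define linear maps $b_i:L_i\to X^*$ by

$$b_i(\eta)(x)=a_i(\eta)(\pi x)+\tfrac1m\,\eta(TJPx)+\tfrac{\rho}{\delta}\,v_i(\eta)\cdot Px.$$

For $\eta\in L_0$, conditions (5) and (6) give

$$\sum_{i=1}^m b_i(\eta)(x)=\eta(T\pi x)+\eta(TJPx)=\eta(Tx).$$

By Lemma 2.3, $T=\sum_iT_i$ with $T_i\in B(X,Y)$ and $\eta T_i=b_i(\eta)$ for $\eta\in L_i$.

Let $x\in X$ and $y\in F_i(x)$. By (6), there is $j$ with $v_i(\eta_{ij})\cdot Px\le-\delta|Px|$. For this $j$, inequality (7) gives

$$\eta_{ij}(y-T_ix)=g_{ij}(x,y)-\tfrac\rho\delta\,v_i(\eta_{ij})\cdot Px\ge0.$$

Since $\eta_{ij}\in C^*\setminus\{0\}$, it follows that $y-T_ix\notin-\operatorname{int}C$. Thus $T_i\in\partial_wF_i(0;0)$. In case (a) we also have $(\eta_0T_i)|_N=a_i(\eta_0)=\xi_i\in D_i(\eta_0)$. ∎

*Remark 1.* Take $N=X$, and let the $F_i$ be $C$-convex and satisfy (Q). Calmness is automatic. If $\partial_wF(u;z)\ne\emptyset$, Step 1 shows that every $d_i\ge1$, and then $s\ge d_1-1\ge d_0-1$. So (1) holds. By Lemma 2.1(a), this contains [6, Theorem 3.1]. Step 1 is the usual scalarization argument (cf. [3, 9]).

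*Remark 2.* Absorbing a Lipschitz error by a large multiple of $|Px|$ is the idea of exact penalization [1]. In Steps 3 and 4 this penalty is produced by linear terms that cancel in the sum.

For convex functions we can now compute $\Sigma$ without any qualification.

COROLLARY 3.2. *Let $F_1,\dots,F_m$ be $C$-convex on $X$, and take $N=X$ in Definition 6. Exactly one of the following cases occurs.*

(i) *Some $M_i$ equals $\{0\}$. Then $\Sigma=\emptyset$, and* (1) *holds if and only if $M=\{0\}$.*

(ii) *All the $M_i$ equal one ray $\mathbb R_+\eta_0$, where $\eta_0\ne0$. Then, with $\Delta=\sum_iD_i(\eta_0)$,*

$$\Sigma=\{T\in B(X,Y):\eta_0T\in\Delta\}\subseteq\partial_wF(u;z).$$

*In this case* (1) *holds if and only if either $\Delta=X^*$, or $M=\mathbb R_+\eta_0$ and $D(\eta_0)=\Delta$.*

(iii) *No $M_i$ equals $\{0\}$, and the $M_i$ are not all the same ray. Then $\Sigma=B(X,Y)$, and* (1) *holds.*

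*Proof.* By (S), as in Step 1, together with the strict positivity of nonzero elements of $C^*$ on $\operatorname{int}C$, we have

$$\partial_wF_i(u;z_i)=\bigcup_{\eta\in M_i\setminus\{0\}}\{T\in B(X,Y):\eta T\in D_i(\eta)\}.\tag{8}$$

The same formula holds for $F$, $M$ and $D$. Each set in the union is nonempty, since it contains $x\mapsto\xi(x)e/\eta(e)$ for $\xi\in D_i(\eta)$. This proves (i).

In case (ii), the formula for $\Sigma$ follows from (8) and Lemma 2.3 with $L_i=\mathbb R\eta_0$. Adding the defining inequalities gives $\Delta\subseteq D(\eta_0)$. Hence $\eta_0\in M$ and $\Sigma\subseteq\partial_wF(u;z)$.

If $M=\mathbb R_+\eta_0$, formula (8) for $F$ shows that (1) is equivalent to $D(\eta_0)=\Delta$. Otherwise $M$ contains an element $\eta$ linearly independent of $\eta_0$. We can then prescribe $\eta T\in D(\eta)$ and $\eta_0T\in X^*$ independently, so (1) is equivalent to $\Delta=X^*$.

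In case (iii), we check that $s=\sum_i(d_i-1)\ge d_0$. This is clear if $d_0=0$. If $d_0\ge2$, then $s\ge2(d_0-1)\ge d_0$. If $d_0=1$ and $s=0$, all the $S_i$ are the same line. Since $C^*$ contains no line, all the $M_i$ are then the same ray, which is excluded. So Theorem 3.1(b) applies. ∎

COROLLARY 3.3. *In Corollary 3.2, assume further that* (Q) *holds, that $\partial_wF(u;z)\ne\emptyset$, and that some $x^*\in X^*$ is not constant on the domain of $F$. Then equality holds in* (1) *if and only if $M_1,\dots,M_m$ are one and the same ray.*

*Proof.* By Remark 1, inclusion (1) holds and case (i) does not occur. In case (ii) we therefore have equality.

In case (iii), it suffices to show that $\partial_wF(u;z)\ne B(X,Y)$. After scaling $x^*$, choose $x$ and $y\in F(x)$ with $x^*(x-u)=1$. For large $\lambda$ we have $y-z-\lambda e\in-\operatorname{int}C$. Hence the operator $\lambda x^*(\cdot)e$ is not a weak subgradient. ∎

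EXAMPLE 1. Let $Y=\mathbb R^n$ with $n\ge2$, let $C=\mathbb R^n_+$, and let $f_i:X\to\mathbb R^n$ be continuous and $C$-convex.

For $F_i=f_i$, Lemma 2.1(b) gives $M_i=\mathbb R^n_+$. Hence $\Sigma=B(X,Y)$ at every point. Thus the behavior seen in Yang's example [6] occurs for all such functions.

Now let $F_i(x)$ be the closed Euclidean unit ball centered at $f_i(x)$. Let $z_i=f_i(u)-\eta_0$, where $\eta_0\in\mathbb R^n_+$ is a unit vector. Then every $M_i$ equals $\mathbb R_+\eta_0$, and (1) is an equality.

## 4. Converse Theorems for Lipschitz Functions

In this section $X$ is a normed space. We first show that both dimension conditions of Theorem 3.1 are exact.

THEOREM 4.1. *Let $N\ne\{0\}$ be a closed subspace of dimension $\ell$ and finite codimension $k\ge1$. Let $\Omega_1,\dots,\Omega_m\subseteq Y$ be convex, and let $z_i\in\Omega_i$ be such that $\sum_iz_i$ is weakly minimal in $\sum_i\Omega_i$. Define $d_0,\dots,d_m$ and $s$ as before, from the cones*

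$$M_i=\{\eta\in C^*:\eta\ge0\text{ on }\Omega_i-z_i\}.$$

*Let $\mathcal F$ be the class of all $m$-tuples of $C$-Lipschitz functions $F_i$ that are $C$-convex on $u+N$ and satisfy $F_i(u)=\Omega_i$.*

(a) *Inclusion* (1) *holds for every member of $\mathcal F$ if and only if $d_i\ge k+1$ for $1\le i\le m$ and $s\ge\min\{\ell,d_0-1\}$.*

(b) *We have $\Sigma=B(X,Y)$ for every member of $\mathcal F$ if and only if $d_i\ge k+1$ for $1\le i\le m$ and $s\ge\min\{\ell,d_0\}$.*

*If every $\Omega_i$ is a singleton, both statements remain true when $\mathcal F$ is restricted to single-valued functions.*

*Proof.* Sufficiency follows from Theorem 3.1, Lemma 2.1 and the observations after Definition 5.

For necessity, suppose that $u=0$ and $z_i=0$. Define a Lipschitz function on $\mathbb R^k$ by

$$r(w)=|w|\sin(\log|w|),\qquad r(0)=0.$$

Choose nonzero numbers $c_1,\dots,c_m$ with sum zero, and put

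$$G_i(x)=\Omega_i+c_i\,r(Px)\,e.$$

Then $(G_1,\dots,G_m)\in\mathcal F$, and $\sum_iG_i$ has the constant value $\sum_i\Omega_i$.

*Claim. If $A\in\sum_i\partial_wG_i(0;0)$, then $d_i\ge k+1$ for $1\le i\le m$. If also $s<\infty$, then the map $\eta\mapsto(\eta A)|_N$ has rank at most $s$ on $S_0$.*

Write $A=\sum_iU_i$ with $U_i\in\partial_wG_i(0;0)$. Fix $i$ and a unit vector $w\in\mathbb R^k$. There are arbitrarily small $t>0$ with $c_ir(tw)=-|c_i|t$. Given $\omega\in\Omega_i$, $\mu\ge0$ and $x\in N$, choose such a $t$ with $t\mu\le1$. Then $t\mu\omega\in\Omega_i$. Apply Definition 1 at the point $t(x+Jw)$ and divide by $t$. This gives

$$\mu\omega-|c_i|e-U_ix-U_iJw\notin-\operatorname{int}C.$$

As $\omega$, $\mu$ and $x$ vary, these vectors form a convex set. By (S), some nonzero $\eta_w\in C^*$ is nonnegative on it. Since $\mu\ge0$ and $x\in N$ are arbitrary,

$$\eta_w\in M_i,\qquad(\eta_wU_i)|_N=0,\qquad\eta_w(U_iJw)\le-|c_i|\,\eta_w(e)<0.\tag{9}$$

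Put $L_i=\{\eta\in S_i:(\eta U_i)|_N=0\}$. For $(\tau,w)\in\mathbb R\times\mathbb R^k$, consider the linear functional

$$\eta\mapsto\eta(\tau e+U_iJw)\qquad(\eta\in L_i).$$

It is nonzero whenever $(\tau,w)\ne0$. To see this, change the sign of $(\tau,w)$ if necessary so that $\tau\le0$. If $w\ne0$, the functional is negative at $\eta_{w/|w|}$ by (9). If $w=0$, it is negative at $\eta_{w'}$ for any unit vector $w'$. Therefore $d_i\ge\dim L_i\ge k+1$.

If $s<\infty$, then $L_i\cap S_0$ has codimension at most $d_i-k-1$ in $S_0$. So $\bigcap_iL_i$ has codimension at most $s$ in $S_0$. On this intersection, $(\eta A)|_N=\sum_i(\eta U_i)|_N=0$. The claim is proved.

(a) Suppose that (1) holds throughout $\mathcal F$. The zero operator is a weak subgradient of $\sum_iG_i$ at $(0;0)$, so the claim gives $d_i\ge k+1$. If $s=\infty$, there is nothing more to prove. Let $s<\infty$ and put $q=\min\{\ell,d_0-1\}$.

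By (S), some nonzero $\eta_0\in C^*$ is nonnegative on $\sum_i\Omega_i$. Since $0\in\Omega_i$ for all $i$, it belongs to every $M_i$. Make the following choices:

- $\eta_1,\dots,\eta_q\in S_0$ such that $\eta_0,\dots,\eta_q$ are linearly independent;
- $y_1,\dots,y_q\in Y$ with $\eta_a(y_b)=\delta_{ab}$ for $0\le a\le q$ and $1\le b\le q$;
- $x_1^*,\dots,x_q^*\in X^*$ whose restrictions to $N$ are linearly independent, using the Hahn–Banach theorem.

Put $Ax=\sum_{b=1}^qx_b^*(x)y_b$. Since $\eta_0A=0$, we have $A\in\partial_w(\sum_iG_i)(0;0)$. On the other hand, $\eta_bA=x_b^*$ for $1\le b\le q$. So (1) and the claim give $q\le s$.

(b) The claim with $A=0$ gives $d_i\ge k+1$. If $s<\infty$, put $q=\min\{\ell,d_0\}$. Construct $A$ as above from any linearly independent $\eta_1,\dots,\eta_q\in S_0$, omitting $\eta_0$. The claim again gives $q\le s$.

Finally, the $G_i$ are single-valued when the $\Omega_i$ are singletons. ∎

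For single-valued functions we can also remove convexity altogether, with no restriction on the dimension of $X$.

THEOREM 4.2. *For each $m\ge2$ and $u\in X$, the following are equivalent.*

(i) *Inclusion* (1) *holds for all single-valued $C$-Lipschitz functions $F_1,\dots,F_m$.*

(ii) *There is $W\in B(X,Y)$ such that $Wx+\|x\|e\notin\operatorname{int}C$ for all $x\in X$.*

(iii) *$\Sigma=B(X,Y)$ for all single-valued $C$-Lipschitz functions $F_1,\dots,F_m$.*

*If $Y=\mathbb R^n$ and $C$ is closed and pointed, these conditions hold exactly when $\dim X\le n-1$.*

*Proof.* We may suppose that $u=0$. Clearly (iii) implies (i).

Assume (i). Take $F_1(x)=-\|x\|e$, $F_2=-F_1$, and $F_i=0$ for $i>2$. The left side of (1) contains $0$, so there is $W\in\partial_wF_1(0;0)$. This operator satisfies (ii).

Assume (ii), and let $T\in B(X,Y)$. Since $T$ is continuous and $e\in\operatorname{int}C$, there is $L>0$ such that

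$$F_i(x)-F_i(0)-\tfrac1mTx\in-L\|x\|e+C\qquad\text{for all }i\text{ and }x.$$

Choose numbers $c_i$ with sum zero and $|c_i|\ge L$. Put $T_i=\frac1mT+c_iW$, so that $\sum_iT_i=T$. If $F_i(x)-F_i(0)-T_ix\in-\operatorname{int}C$, then $c_iWx+L\|x\|e\in\operatorname{int}C$. Hence $W(c_ix)+\|c_ix\|e\in\operatorname{int}C$, contrary to (ii). This proves (iii).

Now let $Y=\mathbb R^n$, with $C$ closed and pointed. An operator as in (ii) is injective and its range omits $e$, so $\dim X\le n-1$. Conversely, let $\dim X\le n-1$. Some hyperplane meets $C$ only at $0$; let $W$ map $X$ injectively into it. By compactness of the unit sphere, $\operatorname{dist}(Wx,C)\ge\gamma\|x\|$ for some $\gamma>0$. A large positive multiple of $W$ then satisfies (ii). ∎

COROLLARY 4.3. *Let $C\subseteq\mathbb R^n$ be a closed pointed convex cone with nonempty interior. Let $N$ be a closed subspace of $X$ of finite codimension $k$ and of dimension $\ell$, where $0\le\ell\le\infty$. Then* (1) *holds for all Lipschitz functions $F_1,\dots,F_m:X\to\mathbb R^n$ that are $C$-convex on $u+N$ if and only if*

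$$m(n-1-k)\ge\min\{\ell,\ n-1\}.\tag{10}$$

*In particular, if $m=2$ and $\ell\ge n-1$, the condition is $n\ge2k+1$.*

*Proof.* For such a cone, $C^*$ spans $\mathbb R^n$, and $(C-e)\cap(e-C)$ is a bounded neighborhood of $0$. Hence a single-valued function is $C$-Lipschitz exactly when it is Lipschitz, and Lemma 2.1(b) gives $d_0=d_1=\dots=d_m=n$.

If $k\ge1$ and $\ell\ge1$, apply Theorem 4.1(a). If $k=0$, then (10) is true, and (1) holds by Lemma 2.1(a) and Remark 1. If $\ell=0$, the convexity assumption is vacuous and (10) says that $\dim X\le n-1$, so Theorem 4.2 applies. ∎

EXAMPLE 2. Let $X=\mathbb R^3\times\mathbb R$, $N=\mathbb R^3\times\{0\}$, $Y=\mathbb R^3$, $C=\mathbb R^3_+$ and $e=(1,1,1)$. By Corollary 4.3, inclusion (1) holds at the origin for every pair of Lipschitz functions that are $C$-convex on $N$.

Consider $F_1(x,w)=r(w)e$ and $F_2=-F_1$, with $r$ as in the proof of Theorem 4.1. No function $\eta F_i$ with $\eta\in C^*\setminus\{0\}$ has a subgradient at the origin. So no weak subgradient of either summand comes from a single scalarization.

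Nor is the right side of (1) the whole space. Here $s=2$, and by the claim in that proof every element of $\Sigma$ has rank at most two on $N$. If the target is changed to $\mathbb R^2$, with $C=\mathbb R^2_+$ and $e=(1,1)$, the same proof shows that (1) fails for this pair.

## References

1. F. H. Clarke, "Optimization and Nonsmooth Analysis," Wiley, New York, 1983.
2. M. Durea and E.-A. Florea, Subdifferential calculus and ideal solutions for set optimization problems, arXiv:2311.15644 (2023).
3. M. El Maghri and M. Laghdir, Pareto subdifferential calculus for convex vector mappings and applications to vector optimization, *SIAM J. Optim.* **19** (2009), 1970–1994.
4. C. Gutiérrez, L. Huerga, V. Novo, and L. Thibault, Chain rules for a proper ε-subdifferential of vector mappings, *J. Optim. Theory Appl.* **167** (2015), 502–526.
5. E. Hernández and L. Rodríguez-Marín, Weak and strong subgradients of set-valued maps, *J. Optim. Theory Appl.* **149** (2011), 352–365.
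6. L.-J. Lin, Optimization of set-valued functions, *J. Math. Anal. Appl.* **186** (1994), 30–51.
7. X. J. Long, J. W. Peng, and X. B. Li, Weak subdifferentials for set-valued mappings, *J. Optim. Theory Appl.* **162** (2014), 1–12.
8. B. S. Mordukhovich and O. Nguyen, Subdifferential calculus for ordered set-valued mappings between infinite-dimensional spaces, arXiv:2410.11362 (2024).
9. A. Taa, Subdifferentials of multifunctions and Lagrange multipliers for multiobjective optimization, *J. Math. Anal. Appl.* **283** (2003), 398–415.
10. A. Taa, On subdifferential calculus for set-valued mappings and optimality conditions, *Nonlinear Anal.* **74** (2011), 7312–7324.
11. T. Tanino and Y. Sawaragi, Conjugate maps and duality in multiobjective optimization, *J. Optim. Theory Appl.* **31** (1980), 473–499.
12. C. Zălinescu, "Convex Analysis in General Vector Spaces," World Scientific, River Edge, NJ, 2002.
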